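\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cGP}{\mathcal{GP}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\given}{\,|\,}
\newcommand{\dee}{\,\mathrm d}
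\newcommand{\eps}{\varepsilon}

\title{Single-Pass Gaussian Process Inference without Conjugacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, a sparse Gaussian process can be fitted from statistics collected in one pass through the data. We show that conjugacy is not needed for this, and we study how much must be remembered. Take any bounded kernel, any $N$ inputs with information gain $\gamma$, and outputs drawn from the model with a Gaussian, logistic or Poisson likelihood. A single pass that keeps $M+1$ running sums and on average at most $s\ge N^{o(1)}\gamma$ observations returns an approximation $q$ to the posterior $p$ with $\E\,\KL[p\|q]\le N^{o(1)}\gamma^2/s+O(T+1/N)$, where $T$ is the usual trace term for $M$ inducing variables. For additive and separable Mat\'ern kernels of smoothness $\nu\ge\frac12$ on a cube of fixed dimension $D\ge2$, divergence $\eps$ then costs memory $N^{2/(2\nu+1)+o(1)}/\eps$. We prove a matching lower bound for every kind of summary, already under Gaussian noise, for all $\eps$ from $1$ to a small multiple of $N^{1/(2\nu+1)}$. A second construction, for analytic likelihoods and finite-precision inputs, allows the hyperparameters to be inferred after the pass. It recovers the joint posterior in total variation with the optimal memory exponents: $2/(2\nu+1)$ for these kernels when $\nu>\frac12$, and $D/(2\nu)$ for isotropic Mat\'ern kernels when $\nu>D/2$.
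\end{abstract}

\noindent\textbf{Keywords:} Gaussian processes, non-conjugate likelihoods, streaming inference, Fourier features

\section{Introduction}

Fitting a Gaussian process (GP) usually means visiting the data many times, once for each step of an optimizer or sampler. The Variational Fourier Features (VFF) of \citet{hensman2018} are a notable exception. Their features do not depend on the kernel parameters, so under Gaussian noise the $N$ observations can be read once, reduced to a vector and a matrix, and thrown away.

That result leaves three difficulties. First, it relies on conjugacy: for classification or counts, every iteration returns to the data. Second, for products of kernels the number of features is exponential in the input dimension. Third, it does not say whether the stored statistics are anywhere near as small as they could be. Behind all three is one question: \emph{how much of a dataset must be remembered in order to recover a GP posterior?}

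In this work we show that the answer is governed by the square of the information gain $\gamma=\frac12\log\det(\bI+\bK)$, where $\bK$ is the kernel matrix. We make three contributions.
\begin{itemize}
\item We give a single-pass method for any bounded kernel with known hyperparameters. On outputs drawn from the model, retaining $s$ observations costs about $\gamma^2/s$ in Kullback--Leibler (KL) divergence, in addition to the cost of the inducing variables. The bound is non-asymptotic and allows arbitrary inputs in arbitrary order. It depends on a curvature ratio of the likelihood, which is $N^{o(1)}$ in the logistic and Poisson cases (Theorem~\ref{thm:filter}).
\item We give summaries that serve all hyperparameters at once, as the VFF statistics do. They require an analytic likelihood, finite-precision inputs and a sufficiently smooth kernel. The likelihood need not be log-concave (Theorems~\ref{thm:free} and~\ref{thm:iso}).
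\item We prove lower bounds, under Gaussian noise, on the number of bits in any summary, however it is computed (Theorems~\ref{thm:square} and~\ref{thm:general}).
\end{itemize}
Table~\ref{tab:main} shows the outcome for Mat\'ern kernels. For example, GP classification with a product of Mat\'ern-$\frac32$ kernels can be done in one pass with memory $N^{1/2+o(1)}$ in every fixed dimension. In two or more dimensions, even conjugate regression needs order $N^{1/2}$ bits.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
Mat\'ern kernel on $[0,1]^D$ & Requirement & Memory\\\midrule
additive or separable, $D\ge2$, $\nu\ge\frac12$ & $\KL\le\eps$, known hyperparameters & $N^{2/(2\nu+1)}/\eps$\\
additive or separable, $D\ge2$, $\nu>\frac12$ & $\TV\to0$, unknown hyperparameters & $N^{2/(2\nu+1)}$\\
isotropic, $D\ge1$, $\nu>D/2$ & $\TV\to0$, unknown hyperparameters & $N^{D/(2\nu)}$\\\bottomrule
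\end{tabular}
\caption{\label{tab:main}Optimal memory, up to an arbitrarily small power of $N$, for worst-case inputs and outputs drawn from the model. TV is total variation. In the first row, $\eps$ ranges from $1$ to a small multiple of $N^{1/(2\nu+1)}$. The upper bounds cover the Gaussian, logistic and Poisson likelihoods. The lower bounds are for Gaussian noise.}
\end{table}

Section~\ref{par:background} fixes notation and reviews earlier work. Section~\ref{par:filter} presents the main method, and Section~\ref{par:hyper} treats unknown hyperparameters. Section~\ref{par:lower} contains the lower bounds. Section~\ref{par:details} covers computation, and Section~\ref{par:discussion} lists limitations. Routine calculations are in the appendices.

\section{Background}\label{par:background}

We first describe the model and the two quantities that measure the complexity of a kernel. We then evaluate them for the Mat\'ern family and review existing summaries.

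\subsection{Gaussian process models}

Let $f\sim\cGP(0,k)$ with $\bar k=\sup_xk(x,x)<\infty$. The inputs $x_1,\dots,x_N$ form an arbitrary deterministic sequence that is not known in advance. Given $f$, the outputs $\by=[y_n]$ are independent with densities $p(y_n\given f(x_n))$, and we write $\ell(y,t)=\log p(y\given t)$. The outputs are \emph{drawn from the model} if $f$ is drawn from the prior and $\by$ from this likelihood. We write $k'\preceq k$, and say that $k$ \emph{dominates} $k'$, if $k-k'$ is positive semidefinite.

\emph{Memory} counts the stored numbers and observations that depend on the data. The kernel, features and likelihood are fixed routines. Errors are measured on the whole process, by $\TV$ or by $\KL[p\|q]$, where $p$ is the exact posterior. This is the opposite direction to the variational objective; either direction controls $\TV$. Constants and $o(1)$ terms may depend on the kernel, the likelihood and $D$, but not on the inputs.

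\subsection{Inducing variables and information gain}

Let $\bu\sim\cN(\mathbf0,\bI)$ consist of $M$ whitened linear functionals of $f$, and let $\bphi(x)=\operatorname{cov}(\bu,f(x))$. Then
\begin{equation}\label{eq:decomp}
f(x)=g(x)+h(x),\qquad g(x)=\bphi(x)^\top\bu,
\end{equation}
with $h$ independent of $\bu$. Inducing points \citep{titsias2009} and VFF are both of this form. Let $\bK$ and $\bQ$ be the covariance matrices of $f$ and $g$ at the inputs, and define
\[
T=\tr(\bK-\bQ),\qquad \gamma=\tfrac12\log\det(\bI+\bK),\qquad v_M=\inf_{\bu}\,\sup_x\operatorname{var}h(x),
\]
where the infimum is over all choices of at most $M$ inducing variables. Since $\bQ$ has rank at most $M$ and $\log\det(\bI+\bK)\le\log\det(\bI+\bQ)+T$, we have, as in \citet{vakili2021},
\begin{equation}\label{eq:gain}
2\gamma\le M\log(1+N\bar k)+Nv_M.
\end{equation}
So $v_M=O(M^{-2\beta})$ implies $\gamma\le N^{1/(2\beta+1)+o(1)}$.

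\subsection{Mat\'ern covariances}

On $[0,1]^D$ we consider the isotropic Mat\'ern kernel of smoothness $\nu>0$. We also consider the \emph{additive} and \emph{separable} kernels of \citet{hensman2018}, which are the sum and the product over coordinates of one-dimensional Mat\'ern-$\nu$ kernels. The following facts are standard, and Appendix~\ref{app:matern} recalls the proofs.

\begin{lemma}\label{lem:matern}
The isotropic kernel has $v_M\asymp M^{-2\nu/D}$, and is dominated by a multiple of
\begin{equation}\label{eq:periodic}
k_{\rm per}(x,x')=\sum_{j\in\mathbb Z^D}(1+|j|^2)^{-\nu-D/2}\cos\big(\pi j^\top(x-x')\big).
\end{equation}
The additive and separable kernels have $v_M\le M^{-2\nu+o(1)}$. In each of the three families, the kernels with bounded variances and with lengthscales in a compact subset of $(0,\infty)$ are dominated by one member of the family.
\end{lemma}

\subsection{Earlier summaries of the data}

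For Gaussian noise of variance $\sigma^2$ and outputs drawn from the model, \citet{burt2020} bound the expected divergence of the sparse variational posterior by $T/\sigma^2$. That posterior is computed from an $M\times M$ matrix of statistics. \citet{cheema2024} and \citet{greengard2022} obtain hyperparameter-free Fourier statistics for more stationary kernels, again under Gaussian noise.

For other likelihoods, recursive Gaussian approximations go back to \citet{csato2002} and \citet{bui2017}. The method closest to ours is that of \citet{chang2023}, which combines running sums with a memory of observations chosen by leverage scores. \citet{koppel2021} prove consistency of a compressed online GP, and \citet{ohn2026} proves regret rates for online sparse GP regression. We know of no earlier bound on the divergence from the exact posterior for a single-pass non-conjugate GP method with a general kernel and sublinear memory.

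For parametric models, \citet{huggins2017} replace the log-likelihood by a polynomial. With $M$ parameters and degree $J$ this takes $\binom{M+J}{J}$ statistics, which is superpolynomial when $M$ is a power of $N$ and $J$ grows. \citet{campbell2024} gives general upper and lower bounds for weighted subsamples. Our lower bounds apply to summaries of any form.

\section{A single pass without conjugacy}\label{par:filter}

Our goal is to replace the log-likelihood by a random function of $\bu$ that is cheap to store. It should be accurate wherever the final posterior has mass, although that region is unknown while the data are being read.

\subsection{The trouble with subsampling}

The obvious idea is to keep a random subsample and reweight it. This fails even in regular parametric models: the noise in the gradient forces the subsample to have size proportional to $N$ \citep{campbell2024}. The usual remedy is to sum Taylor expansions about the posterior mode exactly, and to subsample only the remainders \citep{bardenet2017,quiroz2019}. But the mode is known only after the data have been read.

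We therefore expand about the current approximation. This creates feedback, since earlier errors determine later expansion points. The point of the analysis below is that the feedback never has to be tracked. The cost of each step is an expectation under the \emph{approximate} posterior, whose spread is known whether or not it is accurate.

\subsection{Tangents at posterior samples}

The method uses a \emph{working likelihood} $\exp\tilde\ell(y,t)$ such that, for all $y$ and $t$,
\begin{equation}\label{eq:working}
\int e^{\tilde\ell(y',t)}\dee y'\le1,\qquad c\le-\partial_t^2\tilde\ell(y,t)\le b,
\end{equation}
where $0<c\le1$ and the second derivative may be a weak one. Put $\kappa=b/c$. The cost of replacing $\ell$ by $\tilde\ell$ and $f$ by $g$ is
\[
\Delta=\sum_{n=1}^N\E\big[\ell(y_n,f(x_n))-\tilde\ell(y_n,g(x_n))\big],
\]
which we assume to be finite. Section~\ref{par:likelihoods} bounds $\kappa$ and $\Delta$ for standard likelihoods.

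Fix $L\ge8\kappa$, and start from $q_0=\cN(\mathbf0,\bI)$ and $\bH_0=\bI$. At step $n$, write $\bphi_n=\bphi(x_n)$ and proceed as follows.
\begin{enumerate}
\item Draw $\bu'\sim q_{n-1}$ and set the \emph{anchor} $\hat t_n=\bphi_n^\top\bu'$.
\item Compute $\tau_n^2=\bphi_n^\top\bH_{n-1}^{-1}\bphi_n$ and $\pi_n=\min(1,Lc\tau_n^2)$. Draw a coin $\xi_n\sim\mathrm{Bernoulli}(\pi_n)$.
\item Let $B_n(t)=\tilde\ell(y_n,\hat t_n)+\partial_t\tilde\ell(y_n,\hat t_n)(t-\hat t_n)-\tilde\ell(y_n,t)$ be the gap between the log-likelihood and its tangent at the anchor. Define
\begin{equation}\label{eq:site}
\lambda_n(t)=\tilde\ell(y_n,\hat t_n)+\partial_t\tilde\ell(y_n,\hat t_n)(t-\hat t_n)-\frac{\xi_n}{\pi_n}B_n(t)
=\tilde\ell(y_n,t)+\Big(1-\frac{\xi_n}{\pi_n}\Big)B_n(t).
\end{equation}
\item Set $\bH_n=\bH_{n-1}+c\,(\xi_n/\pi_n)\bphi_n\bphi_n^\top$ and
\[
q_n(\bu)=\frac1{Z_n}\,\cN(\bu\given\mathbf0,\bI)\exp\Big(\sum_{i\le n}\lambda_i(\bphi_i^\top\bu)\Big).
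\]
\end{enumerate}
If $\bphi_n=\mathbf0$, we read $\xi_n/\pi_n$ as $0$. The tangents add up to an affine function of $\bu$, which takes $M+1$ numbers to store. The only other state is the list $S$ of tuples $(x_n,y_n,\hat t_n,\pi_n)$ with $\xi_n=1$. The final approximation $q$ draws $\bu$ from $q_N$ and $h$ from its prior, as in a sparse variational GP.

Step 2, and the bound on $|S|$ below, follow online leverage score sampling \citep{cohen2016online,calandriello2017}.

\subsection{Accuracy and memory}

\begin{theorem}\label{thm:filter}
Take any bounded kernel, any inducing variables and any inputs. Let the outputs be drawn from the model, let \eqref{eq:working} hold, and let $L\ge8\kappa$. Then
\[
\E|S|\le4L\gamma,\qquad \E\,\KL[p\|q]\le\cE:=\Delta+\frac{100\kappa^2\gamma}{L}.
\]
Moreover $\E|\log Z_N-\log p(\by)|\le2\cE+3\sqrt\cE$. The method also yields one-step predictive distributions whose expected cumulative log loss exceeds that of exact inference by at most $\cE$.
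\end{theorem}

With $s=4L\gamma$, the bound reads $\cE=\Delta+400\kappa^2\gamma^2/s$.

\begin{proof}
\emph{Memory.} Each retained observation increases $\log\det\bH_n$ by
\[
\log(1+c\tau_n^2/\pi_n)\ge\log(1+1/L)\ge1/(2L).
\]
Also $\E\bH_N=\bI+c\sum_n\bphi_n\bphi_n^\top$. By concavity of $\log\det$,
\begin{equation}\label{eq:count}
\E\sum_n\pi_n=\E|S|\le2L\log\det\E\bH_N=2L\log\det(\bI+c\bQ)\le4L\gamma.
\end{equation}

\emph{One step.} Condition on all outputs, anchors and coins before step $n$. Let $w_n(y)$ be the mean of $Z_n/Z_{n-1}$ over the new anchor and coin when $y_n=y$. We claim that
\begin{equation}\label{eq:mass}
\int w_n(y)\dee y\le1+\delta_n,\qquad \delta_n=25\kappa^2\pi_n/L^2.
\end{equation}
The ratio $Z_n/Z_{n-1}$ is the mean of $e^{\lambda_n(t)}$, where $t=\bphi_n^\top\bu$ and $\bu\sim q_{n-1}$ is independent of the anchor and coin. If $\pi_n=1$ or $\bphi_n=\mathbf0$, then $\lambda_n(t)=\tilde\ell(y,t)$ and the claim follows from \eqref{eq:working}. Otherwise $0<\tau_n^2=\pi_n/(Lc)\le1/(8b)$.

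Each $B_i$ has second derivative at least $c$, so $-\log q_{n-1}(\bu)-\frac12\bu^\top\bH_{n-1}\bu$ is convex. For any density with this property, the inequality of \citet{brascamp1976} gives $\operatorname{var}(\bphi_n^\top\bu)\le\bphi_n^\top\bH_{n-1}^{-1}\bphi_n=\tau_n^2$. The property survives exponential tilting, so the cumulant generating function of $t$ has second derivative at most $\tau_n^2$. Since $\hat t_n$ is an independent copy of $t$, we get $\E e^{a(t-\hat t_n)}\le e^{a^2\tau_n^2}$ for all real $a$. Averaging over $a\sim\cN(0,1/(4\tau_n^2))$ gives
\[
\E e^{2z}\le\sqrt2,\qquad\text{where } z=\frac{(t-\hat t_n)^2}{16\tau_n^2}.
\]
For $B\ge0$, the bounds $1-a\le e^{-a}\le1-a+a^2/2$ for $a\ge0$ give
\[
\E_{\xi_n}e^{(1-\xi_n/\pi_n)B}=e^B\big(1-\pi_n+\pi_ne^{-B/\pi_n}\big)\le1+\frac{B^2e^B}{2\pi_n}.
\]
Whatever the value of $y$, we have $0\le B_n(t)\le\frac b2(t-\hat t_n)^2=8b\tau_n^2z\le z$. We can therefore integrate over $y$ first, using \eqref{eq:working} and \eqref{eq:site}. Since $z^2\le4e^{-2}e^z$,
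\[
\int w_n(y)\dee y\le1+\frac{32b^2\tau_n^4}{\pi_n}\,\E[z^2e^z]\le1+\frac{25b^2\tau_n^4}{\pi_n}=1+\delta_n.
\]

\emph{All steps.} Put $X=\log Z_N-\log p(\by)-\sum_n\delta_n$, so that
\[
e^X=\prod_{n=1}^N\frac{e^{-\delta_n}\,Z_n/Z_{n-1}}{p(y_n\given y_1,\dots,y_{n-1})}.
\]
The earlier anchors and coins depend on the data only through the earlier outputs. Given the past, $y_n$ therefore has the density in the denominator. By \eqref{eq:mass}, each factor has conditional mean at most $1$. Hence $\E e^X\le1$ and $\E X\le0$.

Relative to the prior, $p$ has density $p(\by\given f)/p(\by)$ and $q$ has density $\exp(\sum_n\lambda_n(g(x_n)))/Z_N$. Given $\by$, the function that generated the data has law $p$ and is independent of the anchors and coins. So
\[
\E\,\KL[p\|q]=\sum_n\E\big[\ell(y_n,f(x_n))-\lambda_n(g(x_n))\big]+\E X+\E\sum_n\delta_n.
\]
Given $f$ and $\by$, the last term of \eqref{eq:site} has mean zero at $t=g(x_n)$. It is integrable because the anchors have finite second moments given $\by$. That follows by induction: the weights $\xi_i/\pi_i$ take finitely many values, and the gradient of $\log q_n$ at zero grows at most linearly in the anchors. The first sum is thus $\Delta$, and \eqref{eq:count} gives
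\begin{equation}\label{eq:final}
0\le\E\,\KL[p\|q]\le\cE+\E X\le\cE.
\end{equation}

\emph{Evidence and prediction.} By \eqref{eq:final}, $\E X\ge-\cE$. Hence $\frac12\E X_+^2\le\E[e^X-1-X]\le\cE$, and $\E|X|=2\E X_+-\E X\le2\sqrt{2\cE}+\cE$. Adding $\E\sum_n\delta_n\le\cE$ gives the bound on the evidence. For prediction, use the density $w_n/\int w_n$. By Jensen's inequality and \eqref{eq:mass}, its expected excess cumulative log loss is at most $-\E X\le\cE$.
\end{proof}

\subsection{Standard likelihoods}\label{par:likelihoods}

Gaussian noise is its own working likelihood, with $\Delta=T/(2\sigma^2)$. The logistic and Poisson likelihoods violate \eqref{eq:working}, but only at values of $t$ that the prior rarely reaches. Appendix~\ref{app:working} modifies them there and obtains
\begin{equation}\label{eq:standard}
\kappa=e^{O(\sqrt{\log N})}=N^{o(1)},\qquad\Delta=O(T+1/N).
\end{equation}

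\begin{corollary}\label{cor:matern}
Take an additive or separable Mat\'ern kernel with $\nu\ge\frac12$ on $[0,1]^D$, and a Gaussian, logistic or Poisson likelihood. Put $\Gamma=N^{1/(2\nu+1)}$ and let $1/\log N\le\eps\le\Gamma$. For any inputs, and outputs drawn from the model, a single pass with expected memory $N^{o(1)}\Gamma^2/\eps$ achieves $\E\,\KL[p\|q]\le\eps$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:matern} and \eqref{eq:gain} give $\gamma\le N^{o(1)}\Gamma$. So some $L=N^{o(1)}\Gamma/\eps$ makes the second term of $\cE$ at most $\eps/2$. To make $\Delta\le\eps/2$, it suffices to take
\[
M=N^{o(1)}(N/\eps)^{1/(2\nu)}=N^{o(1)}\,\Gamma\,(\Gamma/\eps)^{1/(2\nu)}\le N^{o(1)}\Gamma^2/\eps.\qedhere
\]
\end{proof}

\section{Extending to unknown hyperparameters}\label{par:hyper}

The anchors of Section~\ref{par:filter} depend on the prior. We now build summaries that do not, so that hyperparameters $\theta$ can be inferred afterwards. The idea is to store sums of \emph{products} of features, which play the role that the VFF matrix plays for a quadratic log-likelihood.

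\subsection{Analytic likelihoods and typical functions}

In this section the inputs have finite precision: they lie in a known set $\cX_N$ of $N^{O(1)}$ points, and $\|\cdot\|$ is the maximum norm on that set. The posterior is still over the whole function.

We call a family of likelihoods $\ell_\theta$ \emph{analytic} if there are $\rho>0$ and output sets $\cY_N$ such that the following hold for every constant $C$, uniformly in $\theta$.
\begin{enumerate}
\item[(i)] Uniformly in $y\in\cY_N$, the function $\ell_\theta(y,\cdot)$ is holomorphic with modulus $N^{o(1)}$ on the rectangle $|\mathrm{Re}\,t|\le C\sqrt{\log N}$, $|\mathrm{Im}\,t|\le\rho$.
\item[(ii)] Uniformly over real $t$ in that rectangle, $p_\theta(y\notin\cY_N\given t)=o(1/N)$.
\item[(iii)] Either $|\cY_N|=N^{o(1)}$, or the functions $\ell_\theta$ span a finite-dimensional space.
\end{enumerate}
Examples are the logistic likelihood, the Poisson likelihood with $\cY_N=\{y\le\exp(\log^{2/3}N)\}$, and a fixed Student-$t$ likelihood with $\cY_N=\{|y|\le N^{O(1)}\}$. Gaussian noise with unknown variance in a compact subset of $(0,\infty)$ qualifies with $\cY_N=\{|y|\le\log N\}$.

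Fix a bounded reference kernel $k$ with $v_M=O(M^{-2\beta})$. Let $V_j$ be the span, on $\cX_N$, of the features of $2^j$ inducing variables with residual variance $O(2^{-2\beta j})$. Once $2^j\ge|\cX_N|$, let $V_j$ contain all functions on $\cX_N$. Define
\[
\cF=\big\{f:\ \|f\|\le R\ \text{ and }\ \operatorname{dist}(f,V_j)\le R\,2^{-\beta j}\text{ for all }j\ge0\big\}.
\]
Take $R$ to be a large multiple of $\sqrt{\log N}$. A Gaussian union bound shows that a draw from $\cGP(0,k)$ lies outside $\cF$ with probability at most $1/N$.

The same set serves every $k_\theta\preceq k$. If $f\sim\cGP(0,k_\theta)$ and $f'\sim\cGP(0,k-k_\theta)$ are independent, then $f+f'$ and $f-f'$ both have covariance $k$. Their average is $f$ and $\cF$ is convex, so
\begin{equation}\label{eq:typical}
\Pr(f\notin\cF)\le2/N.
\end{equation}

\subsection{Products of features}

\citet{cohen2016widths} studied how holomorphic maps affect approximation by subspaces. \citet{li2026} showed, by a dyadic block expansion, that algebraic rates are preserved up to an arbitrarily small loss. We need a version for compositions in which the radius $R$ grows with $N$, so we give a proof.

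\begin{lemma}\label{lem:products}
Let $\beta>\frac12$, $0<\eta<\beta$ and $J=O(\log N)$, and let the likelihood be analytic. There is a space $W$ of functions on $\cX_N\times\cY_N$ with $\dim W\le N^{o(1)}2^{(1+\eta)J}$ such that, for every $\theta$ and $f\in\cF$, some $w_{\theta,f}\in W$ satisfies
\[
\sup_{x,y}\big|\ell_\theta(y,f(x))-w_{\theta,f}(x,y)\big|\le N^{o(1)}2^{-(\beta-\eta)J}.
\]
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1]$ with $2\delta4^\beta\sum_{i\ge1}2^{-\eta i}\le\rho$. Let $j_0$ be the least index with $R2^{-\beta j_0}\le\delta$, and put $r=2^{j_0}=O(\log^{1/(2\beta)}N)$. Let $f_j$ be a best approximation to $f$ from $V_j$. Then $\|f_{j_0}\|\le R+1$.

Point evaluations lie in the unit ball of the dual of $V_{j_0}$, which has dimension at most $r$. Cover this ball by $(1+4(R+1)/\delta)^r$ sets of diameter at most $\delta/(R+1)$. Since $\beta>\frac12$, this partitions $\cX_N$ into $N^{o(1)}$ cells, independent of $f$. On each cell $f_{j_0}$ varies by at most $\delta$. It suffices to treat one cell.

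Choose $t_0\in\delta\mathbb Z$ with $|f_{j_0}-t_0|\le\delta$ on the cell. Write $f=t_0+\sum_{i\ge1}e_i$, where $e_1=f_{j_0}-t_0$ and $e_i=f_{j_0+i-1}-f_{j_0+i-2}$ for $i\ge2$. Then $|e_i|\le2\delta4^\beta2^{-\beta i}$, and $e_i$ lies in a fixed space $U_i$ of dimension at most $r2^i$. By the choice of $\delta$, the function
\[
\zeta\mapsto\ell_\theta\Big(y,\ t_0+\sum_i\zeta^ie_i(x)\Big)
\]
is holomorphic with modulus $N^{o(1)}$ for $|\zeta|\le2^{\beta-\eta}$. Let $w_{\theta,f}(x,y)$ be its Taylor polynomial of degree $J$ about zero, evaluated at $\zeta=1$. Cauchy's estimates give the stated error.

Give each basis function of $U_i$ the degree $i$. Then $w_{\theta,f}$ is a combination of monomials of degree at most $J$ in these functions, multiplied by derivatives $\partial_t^a\ell_\theta(y,t_0)$ with $a\le J$. There are $O(R)$ choices of $t_0$, so by (iii) these derivatives span $N^{o(1)}$ dimensions as functions of $y$. With $z=2^{-1-\eta}$, the generating function of the monomials bounds their number by
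\[
z^{-J}\prod_{i\ge1}(1-z^i)^{-r2^i}\le2^{(1+\eta)J}\exp\Big(2r\sum_{i\ge1}2^{-\eta i}\Big)=N^{o(1)}2^{(1+\eta)J}.\qedhere
\]
\end{proof}

We sum the main part exactly and estimate the remainder by Monte Carlo, a device due to \citet{bakhvalov1959}.

\begin{theorem}\label{thm:free}
Let $k$ be bounded with $v_M=O(M^{-2\beta})$, where $\beta>\frac12$. Let the likelihood be analytic, and let $\alpha>2/(2\beta+1)$. There is a single-pass summary with memory $O(N^\alpha)$ that has the following property. For every dataset of at most $N$ points in $\cX_N\times\cY_N$ and every prior on $(\theta,f)$, it yields a joint approximate posterior $q$ and an evidence estimate $Z$ with
\begin{equation}\label{eq:free}
\max\Big\{\E\,\TV(q,p),\ \E\Big|\frac Z{p(\by)}-1\Big|\Big\}\le p(f\notin\cF\given\by)+o(1).
\end{equation}
The expectations are over the summary, and the $o(1)$ is uniform. If the prior is a mixture of processes $\cGP(0,k_\theta)$ with $k_\theta\preceq k$, and the outputs are drawn from the model, then both errors tend to zero in probability.
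\end{theorem}

\begin{proof}
Choose $\alpha'$ and $\eta$ with $\alpha'(1+\eta)<\alpha$ and $\alpha'(\beta-\eta+\frac12)>1$. Apply Lemma~\ref{lem:products} with $J=\lceil\alpha'\log_2N\rceil$, and let $\omega$ be its error bound. Store the sums over the data of a basis of $W$. Also store $s=2^J$ independent uniform draws from the data, by reservoir sampling.

Let $\cL(\theta,f)$ be the log-likelihood, and let $N'\le N$ be the number of observations. The summary determines
\[
\hat\cL(\theta,f)=\sum_{n}w_{\theta,f}(x_n,y_n)+\frac{N'}s\sum_{(x,y)\text{ drawn}}\big[\ell_\theta(y,f(x))-w_{\theta,f}(x,y)\big]
\]
for $f\in\cF$. The error $X=\hat\cL-\cL$ has mean zero. Hoeffding's lemma gives $\E e^{2X}\le e^{2N^2\omega^2/s}$, and $N^2\omega^2/s\to0$ by our choice of $\alpha'$. Since $\E e^X\ge1$, we get $\E(e^X-1)^2=o(1)$, uniformly in $\theta$ and $f\in\cF$.

Let $\mu$ be the measure with density $\mathbf1_\cF\,e^{\hat\cL}$ relative to the prior, let $Z$ be its mass, and put $q=\mu/Z$. (If $Z=0$, take any $q$.) By Fubini's theorem,
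\[
\E\big\|\mu/p(\by)-p\big\|_1=p(f\notin\cF\given\by)+\int_\cF\E|e^X-1|\dee p.
\]
This norm bounds both $|Z/p(\by)-1|$ and $\TV(q,p)$, which proves \eqref{eq:free}. Under the model, the mean of $p(f\notin\cF\given\by)$ is at most $2/N$ by \eqref{eq:typical}. By (ii), all outputs lie in $\cY_N$ with probability $1-o(1)$.
\end{proof}

By Lemma~\ref{lem:matern}, the additive and separable kernels allow any $\beta<\nu$. This gives the upper bound in the second row of Table~\ref{tab:main}.

\subsection{Isotropic kernels}

A product of sinusoids is again a sum of sinusoids. When the relevant frequencies fill a cube, taking products creates few new ones, and Fourier sums alone are enough.

\begin{theorem}\label{thm:iso}
Let $k$ be an isotropic Mat\'ern kernel on $[0,1]^D$ with $\nu>D/2$. Let the likelihood be analytic, and let $\alpha>D/(2\nu)$. There are $O(N^\alpha)$ statistics of the form $\sum_n\chi(y_n)e^{\mathrm i\pi j^\top x_n}$ with the following property. For any inputs in $\cX_N$, any mixture of processes $\cGP(0,k_\theta)$ with $k_\theta\preceq k$, and outputs drawn from the model, they yield a joint approximate posterior with $\E\,\TV(q,p)\to0$.
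\end{theorem}

\begin{proof}
Take $D/(2\nu)<\alpha'<\alpha$ and $m=\lceil N^{\alpha'/D}\rceil$. The terms of \eqref{eq:periodic} with $|j|_\infty>m$ have total variance $O(m^{-2\nu})$. So, as in \eqref{eq:typical}, the following event has prior probability at least $1-2/N$: we have $\|f\|\le R$, and $\|f-f_m\|\le Rm^{-\nu}$ for some trigonometric polynomial $f_m$ with frequencies $|j|_\infty\le m$.

On this event, compare the laws of $y_n$ under $f$ and under $f_m$. By (i) and Cauchy's estimate, their log-densities differ by at most $N^{o(1)}m^{-\nu}$ on $\cY_N$. With (ii), their squared Hellinger distance is $N^{o(1)}m^{-2\nu}+o(1/N)=o(1/N)$. The two laws of $\by$ are therefore $o(1)$ apart in total variation.

By (i), the Chebyshev series of $\ell_\theta(y,\cdot)$ on $[-R-1,R+1]$ has error at most $N^{-2}$ at some degree $J=O(R\log N)$. By (iii), its coefficients span $N^{o(1)}$ functions $\chi(y)$. Substituting $f_m(x)$ produces only frequencies with $|j|_\infty\le Jm$. Hence $N^{o(1)}m^D$ statistics of the stated form determine a function $\hat\cL(\theta,f)$ within $1/N$ of $\sum_n\ell_\theta(y_n,f_m(x_n))$.

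Let $\mu$ have density $e^{\hat\cL}$ relative to the prior on the event above. Set it to zero off that event, or if some $y_n\notin\cY_N$. We have shown that $\mu(\dee\theta,\dee f)\dee\by$ is within $o(1)$ of the true joint law in $L_1$. That distance equals $\E\|\mu/p(\by)-p\|_1$, and we normalize as before.
\end{proof}

\section{Lower bounds}\label{par:lower}

In this section the noise is Gaussian with unit variance and the kernel is known. A summary is any randomized encoding of a dataset of at most $N$ observations as a prefix-free bit string. The encoder may use unlimited passes and time, and may share randomness with the decoder. The decoder may return any probability measure $q$.

For $\eps\ge1$, call a summary \emph{$\eps$-accurate} if $\E\,\KL[p\|q]\le\eps$ for every sequence of inputs, with outputs drawn from the model. We also count a summary as $1$-accurate if $\E\,\TV(p,q)\le\frac18$ for every sequence of inputs.

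\subsection{From separated posteriors to bits}

Write $p_\cD$ for the posterior given a dataset $\cD$, identified with its density relative to the prior. Let $\aff(p,p')=\int\sqrt{pp'}$ be the Hellinger affinity. The first step below is an inequality of the kind used by \citet{haussler1997}.

\begin{lemma}\label{lem:bits}
Let $\eps\ge1$. Suppose that a random dataset $\cD$ satisfies $\Pr[\aff(p_{\cD_0},p_\cD)>e^{-4\eps}]\le e^{-a}$ for each of its possible values $\cD_0$. If a summary achieves $\E\,\KL[p_\cD\|q]\le\eps$ or $\E\,\TV(p_\cD,q)\le\frac18$, then its expected length is at least $a/2-\eps-2$.
\end{lemma}

\begin{proof}
Fix any $q$, and let $A$ be the event $\KL[p_\cD\|q]\le2\eps$. If $\Pr(A)>0$, draw $\cD$ and $\cD'$ independently, conditioned on $A$, and draw $f$ from $p_\cD$. The function $G(\cD,f)=\sqrt{p_\cD(f)}\big/\E_{\cD'}\sqrt{p_{\cD'}(f)}$ has mean at most one over $\cD$ for each fixed $f$. The Donsker--Varadhan and Jensen inequalities give
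\[
2\eps\ge\E\log G\ge-\log\E[1/G]=-\log\E\,\aff(p_\cD,p_{\cD'})\ge-\log\big(e^{-4\eps}+e^{-a}/\Pr(A)\big).
\]
Hence $\Pr(A)\le2e^{2\eps-a}$. For total variation, let $A$ be the event $\TV(p_\cD,q)\le\frac14$. Any two posteriors in $A$ have affinity at least $\frac12$, so the same bound holds.

Now let $q$ be the decoder's output. By Markov's inequality, $A$ has probability at least $\frac12$. It would have probability at most $2e^{2\eps-a}$ if $q$ were independent of $\cD$. By data processing, the mutual information between $q$ and $\cD$ is at least $\frac12(a-2\eps-\log2)-\log2$. It is also at most the expected length.
\end{proof}

\subsection{Additive and separable kernels}

With $m$ effective parameters per coordinate, an additive model has only $O(m)$ parameters in all. Its posterior covariance, however, records which pairs of coordinate values were observed together. This is the source of the square.

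\begin{theorem}\label{thm:square}
Take an additive or separable Mat\'ern kernel with $\nu>0$ on $[0,1]^D$, where $D\ge2$, and put $\Gamma=N^{1/(2\nu+1)}$. There is $c_0>0$ such that, for $1\le\eps\le c_0\Gamma$, every $\eps$-accurate summary has expected length at least $c_0\min(N,\Gamma^2/\eps)$ on some sequence of inputs.
\end{theorem}

\begin{proof}
Let $m$ be the largest power of two not exceeding $\Gamma$, and let $z_i=(i-\frac12)/m$ for $i\le m$. For a constant $c_1\le\frac12$ to be chosen, put
\[
d=\lfloor\min(c_1m/\eps,\ N/m)\rfloor,\qquad r=\lfloor N/(md)\rfloor.
\]
Both are positive if $c_0$ is small, and $rd\ge N/(2m)\ge m^{2\nu}/2$.

\emph{The inputs.} Group the $m$ indices into $m/2$ pairs, and fix a $d$-regular simple bipartite graph between two copies of the set of pairs. For each of its $md/2$ edges $(\{i,i'\},\{j,j'\})$, toss a fair coin. Select the points $(z_i,z_j)$ and $(z_{i'},z_{j'})$ on heads, and $(z_i,z_{j'})$ and $(z_{i'},z_j)$ on tails. Set any other coordinates to zero. Observe each selected point $r$ times, with outputs drawn from the model.

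\emph{The posterior precision.} Let $\psi$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Let $\boldsymbol\psi(x)$ collect the $2m$ linearly independent functions $\psi(m(x_1-z_i))$ and $\psi(m(x_2-z_i))$. Their Gram matrix in the reproducing kernel Hilbert space (RKHS) satisfies $\bK_{\psi\psi}\preceq Cm^{2\nu}\bI$ (Appendix~\ref{app:matern}). As in \eqref{eq:decomp}, write $f=\boldsymbol\psi^\top\mathbf w+h$, with $\mathbf w\sim\cN(\mathbf0,\bK_{\psi\psi}^{-1})$ independent of $h$. Given $h$ and the data, $\mathbf w$ is Gaussian with precision
\[
\bH=\bK_{\psi\psi}+r\begin{pmatrix}d\bI&\mathbf S\\\mathbf S^\top&d\bI\end{pmatrix},
\]
where $\mathbf S$ is the $0/1$ matrix of selected points. All row and column sums of $\mathbf S$ equal $d$, so $\bH\preceq C_1rd\,\bI$ for a constant $C_1\ge1$.

\emph{Separation.} Take two datasets, with precisions $\bH$ and $\bH'$. Put $\bar\bH=\frac12(\bH+\bH')$ and $\mathbf E=\frac12\bar\bH^{-1/2}(\bH-\bH')\bar\bH^{-1/2}$. Whatever their means, the two conditional laws of $\mathbf w$ have affinity at most
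\[
\frac{(\det\bH\det\bH')^{1/4}}{(\det\bar\bH)^{1/2}}=\det(\bI-\mathbf E^2)^{1/4}\le\exp\Big(-\frac{\|\bH-\bH'\|_F^2}{16(C_1rd)^2}\Big).
\]
Integrating over $h$ gives the same bound for the full posteriors. Each coin on which the datasets differ adds $8r^2$ to $\|\bH-\bH'\|_F^2$. By Hoeffding's inequality, a random dataset differs from a fixed one in at least $md/8$ coins, except with probability $e^{-md/16}$. The affinity is then at most $\exp(-m/(16C_1^2d))$, which is at most $e^{-4\eps}$ for $c_1=1/(64C_1^2)$.

Lemma~\ref{lem:bits} gives length at least $md/32-\eps-2$. For small $c_0$ this is at least $md/64\ge c_0\min(N,\Gamma^2/\eps)$.
\end{proof}

\subsection{General kernels}

The next result shows that every method must pay for the trace term. It also shows that the exponent in Theorem~\ref{thm:free} is optimal for \emph{every} kernel with $v_M\asymp M^{-2\beta}$ and $\beta>\frac12$.

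\begin{theorem}\label{thm:general}
Let $k$ be a bounded kernel and let $m\le N$.
\begin{enumerate}
\item[(a)] If $Nv_m\ge2048\eps$, then every $\eps$-accurate summary has expected length at least $m/14-\eps-2$ on some sequence of inputs.
\item[(b)] Suppose that $k$ is as in Theorem~\ref{thm:free}, that $N^2v_m\ge8192m$, and that $N$ is large. For some input set $\cX_N$, every summary with the guarantee \eqref{eq:free} has expected length at least $m/14-4$ on some dataset.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $m$ points whose kernel matrix $\bK_m$ has determinant at least half of the supremum. The conditional variance at each point, given the others, is at least $v_m/2$; otherwise exchanging that point would more than double the determinant. So $\tr\bK_m^{-1}\le2m/v_m$, and $\bK_m$ has $n=\lceil m/2\rceil$ eigenvalues of size at least $v_m/4$.

Observe each point $r=\lfloor N/m\rfloor\ge N/(2m)$ times, and let $\bar\by$ be the vector of average outputs. Two such datasets give posteriors with the same covariance and with affinity
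\[
\exp\big(-\tfrac18|\bA^{1/2}(\bar\by-\bar\by')|^2\big),\qquad\bA=r^2(\bK_m^{-1}+r\bI)^{-1}.
\]
For $\mathbf z$ standard normal in $\mathbb R^n$ and any fixed $\mathbf z_0$, we have $\E e^{-\frac32|\mathbf z-\mathbf z_0|^2}\le2^{-n}$, and so
\begin{equation}\label{eq:smallball}
\Pr\big(|\mathbf z-\mathbf z_0|^2<m/8\big)\le e^{3n/8}2^{-n}\le e^{-m/7}.
\end{equation}

(a) Under the model, $\bar\by\sim\cN(\mathbf0,\bK_m+\bI/r)$, so $\bA^{1/2}\bar\by$ has covariance $r\bK_m$. By \eqref{eq:smallball}, its squared distance from any fixed vector is at least $rv_mm/32\ge32\eps$, except with probability $e^{-m/7}$. Apply Lemma~\ref{lem:bits}.

(b) Let $\cX_N$ consist of the $m$ points, and use the prior $\cGP(0,k)$. On the span of the $n$ leading eigenvectors, $\bA\succeq\frac12\min(r^2v_m/4,\,r)\bI\succeq(256/m)\bI$. Let $\mathbf z$ be standard normal on that span, and put $\bar\by=16m^{-1/2}\bA^{-1/2}\mathbf z$, with equal outputs at repeated inputs. Each output has variance at most one. Condition on $|\mathbf z|^2\le2m$ and $|\bar\by|_\infty\le\log N$, an event of probability at least $\frac14$.

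The posterior for zero outputs is a centred GP dominated by $k$, so it satisfies \eqref{eq:typical}. Relative to it, the posterior for $\bar\by$ has a density with second moment $\exp(\bar\by^\top\bA\bar\by)\le e^{512}$. By Cauchy--Schwarz, $p(f\notin\cF\given\by)=O(N^{-1/2})$, so \eqref{eq:free} forces $\E\,\TV\le\frac18$. By \eqref{eq:smallball}, Lemma~\ref{lem:bits} applies with $\eps=1$ and $a=m/7-\log4$.
\end{proof}

For the isotropic kernel, part (a) and Lemma~\ref{lem:matern} require order $\min(N,N^{D/(2\nu)})$ bits. This completes Table~\ref{tab:main}. The smoothness conditions in its last two rows are necessary for sublinear memory: when they fail, our bounds require order $N$ bits.

\section{Implementation details and computational complexity}\label{par:details}

\subsection{The sequential method}

The matrix $\bH_n$ is never formed. Products with it, and gradients of $\log q_n$, are computed by running through $S$. Conjugate gradients then give $\tau_n$ with $O(M+|S|)$ numbers of workspace.

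The density $q_n$ is strongly log-concave with condition number at most $\kappa\tr\bH_n$, and $\E\tr\bH_n\le M+N\bar k$. Theorem~\ref{thm:filter} is stated for exact draws, which rejection sampling provides within the same memory. For speed one can use the Metropolis-adjusted Langevin algorithm. It reaches total variation $\delta$ in a number of steps polynomial in $M$, the condition number and $\log(1/\delta)$ \citep{dwivedi2019}. The resulting run can be coupled to agree with the exact one with probability at least $1-N\delta$.

To compare with Section~\ref{par:lower}, take unit Gaussian noise, $b=c=1$, and inputs of $O(\log N)$ bits. Then $q_N=\cN(\mathbf m,\bH_N^{-1})$, and the divergence is $\frac12|\bH_N^{1/2}(\mathbf m-\E_p\bu)|^2$ plus a non-negative term free of $\mathbf m$. In particular $\E|\mathbf m|^2\le4\cE+2M$. Rounding the weights $1/\pi_n$ down by a relative amount $\delta\le\frac12$ adds at most $M\delta$ to the divergence. Moving $\mathbf m$ by $\delta$ at most doubles it and adds $\delta^2\tr\bH_N$. So in Corollary~\ref{cor:matern}, the final summary needs on average $O(\log N)$ bits per number.

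\subsection{The hyperparameter-free summaries}

The sums in Theorems~\ref{thm:free} and~\ref{thm:iso} cost one basis evaluation per statistic and observation, and sums from different machines can be added. Evaluating $\hat\cL$ afterwards uses only the summary. In an Auerbach basis for the maximum norm, the basis functions are bounded by one and the relevant coefficients by $N^{o(1)}$. Here too, $O(\log N)$ bits per sum are enough.

\section{Discussion and future directions}\label{par:discussion}

The single pass of \citet{hensman2018} turns out not to depend on a Gaussian likelihood. For their additive and separable kernels, logistic and Poisson models can be summarized in the memory that conjugate regression already requires, up to a factor $N^{o(1)}$. The exponent is the same in every fixed dimension $D\ge2$. There is a saving in the conjugate case too: an $M\times M$ matrix with $M\approx N^{1/(2\nu)}$ has about $N^{1/\nu}$ entries, against the optimal $N^{2/(2\nu+1)}$.

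These results concern memory, and we do not claim that the methods are faster than VFF. The $N^{o(1)}$ factors may be large, and we report no experiments. Our evidence estimates are not lower bounds. Theorem~\ref{thm:filter} assumes outputs drawn from the model, and its curvature ratio is large for likelihoods that flatten quickly, such as the probit. The lower bounds are proved only for Gaussian noise.

The main question left open is whether the whole trade-off $\gamma^2/s$ can be attained with unknown hyperparameters. Section~\ref{par:hyper} reaches only its accurate end. A single sequence of anchors that serves a whole family of priors would settle it.

\appendix

\section{Mat\'ern estimates}\label{app:matern}

The RKHS of the isotropic kernel on $\mathbb R^D$ is the Sobolev space $H^{\nu+D/2}$, with an equivalent norm. Multiplying by a smooth cutoff and periodizing maps it boundedly into the $2$-periodic Sobolev space, without changing values on $[0,1]^D$. A bounded inclusion of RKHSs is equivalent to domination up to a constant, which gives \eqref{eq:periodic}. Domination is preserved by sums and products. The one-dimensional $k_{\rm per}$ dominates the constant kernel, so a multiple of $\prod_dk_{\rm per}(x_d,x_d')$ dominates both the additive and the separable kernel. The statement about hyperparameters follows because the ratios of the spectral densities are uniformly bounded.

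If $k'\preceq k$, then $v_M(k')\le v_M(k)$. To see this, write a process with covariance $k$ as an independent sum $f'+f''$, where $f'$ has covariance $k'$, and take the conditional expectation of \eqref{eq:decomp} given $f'$. For a periodic kernel, $v_M$ is at most the sum of the Fourier coefficients beyond the largest $M/2$. This sum is $O(M^{-2\nu/D})$ for \eqref{eq:periodic}. For the product kernel, the $i$th largest coefficient is $i^{-2\nu-1+o(1)}$, and the sum is $M^{-2\nu+o(1)}$.

Next, let $\psi$ be a smooth bump supported in $(-\frac12,\frac12)^D$ with $\psi(0)=1$. Let $z_i$ be the centres of the $m^D$ cubes of side $1/m$. The supports of the scaled bumps are disjoint, so
\begin{equation}\label{eq:bumps}
\Big\|\sum_ia_i\psi(m(\cdot-z_i))\Big\|_{H^s}^2\le C_s\,m^{2s-D}\sum_ia_i^2
\end{equation}
for integers $s\ge0$. H\"older's inequality in the frequency domain extends this to real $s\ge0$.

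With $s=\nu+D/2$, the minimum-norm property of interpolation shows that the kernel matrix at the $z_i$ has all eigenvalues at least a constant times $m^{-2\nu}$. Conditioning on $M\le m^D/2$ variables leaves a trace of order at least $m^{D-2\nu}$. So $v_M$ is at least a constant times $M^{-2\nu/D}$, which completes Lemma~\ref{lem:matern}.

The bound on $\bK_{\psi\psi}$ in Theorem~\ref{thm:square} is \eqref{eq:bumps} with $D=1$. A function of one coordinate has additive or separable RKHS norm at most a constant times its one-dimensional norm. In the separable case, this is because constants belong to the Mat\'ern RKHS on $[0,1]$.

\section{Working likelihoods}\label{app:working}

We verify \eqref{eq:standard}. Put $R^2=12\bar k\log N$ and $\varpi(t)=\frac12(|t|-R)_+^2$. Then $\E\,\varpi(g(x))$ and $\Pr(|f(x)|>R)$ are both $O(N^{-6})$.

\subsection{The logistic likelihood}

Take $\tilde\ell=\ell-\varpi$. Then \eqref{eq:working} holds with $c=e^{-R}/4$ and $b=5/4$. The divergence between $p(\cdot\given t)$ and $p(\cdot\given t')$ is at most $(t-t')^2/8$, so $\Delta\le T/8+O(N^{-5})$.

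\subsection{The Poisson likelihood}

Let the mean be $e^t$, put $Y=\lceil e^{2R}\rceil$, and define
\[
e^{\tilde\ell(y,t)}=\begin{cases}(1-N^{-2})\,e^{-\varpi(t)}\,p(y\given t)\big/\sum_{y'\le Y}p(y'\given t),&y\le Y,\\[2pt]N^{-2}\,2^{-y}\,e^{-t^2/2},&y>Y.\end{cases}
\]
The total mass is at most one. For $y>Y$ the curvature is one. For $y\le Y$ it is the variance of the truncated Poisson law plus $\mathbf1\{|t|>R\}$, which is at most $Y^2+1$. When $|t|\le R$, the mode of that law has probability at least $1/(Y+1)$, and a neighbour of the mode has at least $e^{-R}/Y$ times as much. The variance is at least the product of these two probabilities, hence at least $e^{-R}/(Y+1)^3$. So $\kappa=e^{O(R)}$.

Write $v=\operatorname{var}h(x_n)$ and $g_n=g(x_n)$. Then
\[
\E\big[\ell(y_n,f(x_n))-\ell(y_n,g_n)\big]=\E[e^{g_n}]\,\big(1-(1-v)e^{v/2}\big)=O(v).
\]
The difference $\ell(y_n,g_n)-\tilde\ell(y_n,g_n)$ is at most $2N^{-2}+\varpi(g_n)$ when $y_n\le Y$, and at most $2\log N+y_n+g_n^2/2$ otherwise. The second case has probability $O(N^{-6})+(e^{1+R}/Y)^Y=O(N^{-6})$. By Cauchy--Schwarz it contributes $O(N^{-3}\log N)$. Summing over $n$ gives $\Delta=O(T+1/N)$.

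\begin{thebibliography}{99}\small

\bibitem[Bakhvalov(1959)]{bakhvalov1959}
N.~S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in \emph{Journal of Complexity}, 31, 2015.

\bibitem[Bardenet et~al.(2017)]{bardenet2017}
R.~Bardenet, A.~Doucet, and C.~Holmes. On Markov chain Monte Carlo methods for tall data. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.

\bibitem[Bui et~al.(2017)]{bui2017}
T.~D. Bui, C.~V. Nguyen, and R.~E. Turner. Streaming sparse Gaussian process approximations. In \emph{NeurIPS}, 2017.

\bibitem[Burt et~al.(2020)]{burt2020}
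D.~R. Burt, C.~E. Rasmussen, and M.~van~der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Calandriello et~al.(2017)]{calandriello2017}
D.~Calandriello, A.~Lazaric, and M.~Valko. Second-order kernel online convex optimization with adaptive sketching. In \emph{ICML}, 2017.

\bibitem[Campbell(2024)]{campbell2024}
T.~Campbell. General bounds on the quality of Bayesian coresets. In \emph{NeurIPS}, 2024.

\bibitem[Chang et~al.(2023)]{chang2023}
P.~E. Chang, P.~Verma, S.~T. John, A.~Solin, and M.~E. Khan. Memory-based dual Gaussian processes for sequential learning. In \emph{ICML}, 2023.

\bibitem[Cheema and Rasmussen(2024)]{cheema2024}
T.~M. Cheema and C.~E. Rasmussen. Integrated variational Fourier features for fast spatial modelling with Gaussian processes. \emph{Transactions on Machine Learning Research}, 2024.

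\bibitem[Cohen and DeVore(2016)]{cohen2016widths}
A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA Journal of Numerical Analysis}, 36, 2016.

\bibitem[Cohen et~al.(2016)]{cohen2016online}
M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.

\bibitem[Csat\'o and Opper(2002)]{csato2002}
L.~Csat\'o and M.~Opper. Sparse on-line Gaussian processes. \emph{Neural Computation}, 14, 2002.

\bibitem[Dwivedi et~al.(2019)]{dwivedi2019}
R.~Dwivedi, Y.~Chen, M.~J. Wainwright, and B.~Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Greengard et~al.(2022)]{greengard2022}
P.~Greengard, M.~Rachh, and A.~Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210, 2022.

\bibitem[Haussler and Opper(1997)]{haussler1997}
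D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25, 1997.

\bibitem[Hensman et~al.(2018)]{hensman2018}
J.~Hensman, N.~Durrande, and A.~Solin. Variational Fourier features for Gaussian processes. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1611.06740.

\bibitem[Huggins et~al.(2017)]{huggins2017}
J.~H. Huggins, R.~P. Adams, and T.~Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In \emph{NeurIPS}, 2017.

\bibitem[Koppel et~al.(2021)]{koppel2021}
A.~Koppel, H.~Pradhan, and K.~Rajawat. Consistent online Gaussian process regression without the sample complexity bottleneck. \emph{Statistics and Computing}, 31, 2021.

\bibitem[Li and Zhang(2026)]{li2026}
Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

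\bibitem[Ohn(2026)]{ohn2026}
I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

\bibitem[Quiroz et~al.(2019)]{quiroz2019}
M.~Quiroz, R.~Kohn, M.~Villani, and M.-N. Tran. Speeding up MCMC by efficient data subsampling. \emph{Journal of the American Statistical Association}, 114, 2019.

\bibitem[Titsias(2009)]{titsias2009}
M.~K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In \emph{AISTATS}, 2009.

\bibitem[Vakili et~al.(2021)]{vakili2021}
S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021.

\end{thebibliography}
\end{document}
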